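# A Hautus Test for Decentralized Synthesis via Assume-Guarantee Contracts near an Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a continuous-time network of $C^1$ control-affine subsystems can be kept near an equilibrium by controllers certified with assume-guarantee contracts. Each guarantee may be any set of trajectories of the subsystem's own state. The graph, the coupling strength and the actuation are arbitrary. The answer is a Hautus-type test on the linearization, which defines a compact set of frequencies, the *contract spectrum*. If this set lies in the open left half-plane, then controllers that sample only their own state, and exchange no messages, confine the effect of disturbances of size $\varepsilon$ to $O(\varepsilon)$ for all time. Otherwise the certified deviation per unit of disturbance is unbounded in the horizon, even for controllers that know the future, and its exponential growth rate equals the largest real part in the spectrum. These results hold for small $\varepsilon$, and for all $\varepsilon$ in linear networks. When the test is passed, contracts enforce, under small disturbances, every signal temporal logic formula with Lipschitz predicates that is robustly satisfied by a nominal trajectory converging to the equilibrium. The controllers are shown to exist, with no bound on their complexity.

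## I. Introduction

Power grids, buildings and robot teams consist of many physically coupled parts, and their specifications are often written in signal temporal logic (STL). Assume-guarantee contracts divide the design of such systems into local problems. Each subsystem promises to keep its trajectory in a given set, provided that its neighbors keep their promises.

Liu, Saoud, Jagtap, Dimarogonas and Zamani [1] carried out this program for a fragment of STL, using funnels as guarantees and controllers that read only the local state. Their subsystems are fully actuated, so each can overpower its neighbors. Without full actuation, a subsystem must pass some of its uncertainty on, and the uncertainty may grow around a cycle. This leaves a basic question: for which networks do suitable contracts and local controllers exist at all?

We answer this question near an equilibrium, for contracts that constrain only the subsystem's own trajectory, as in [1]. The linearized network determines a compact set $Z\subset\mathbb C$. Let $\sigma^*$ be the largest real part of a point of $Z$. Contracts of size $O(\varepsilon)$ withstand small disturbances of size $\varepsilon$ forever if and only if $\sigma^*<0$. If $\sigma^*\ge0$, the best ratio of size to disturbance on $[0,T]$ is $e^{(\sigma^*+o(1))T}$.

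**Related work:** Composition rules in continuous time were developed in [2]. The funnel designs of [1] and its extension [3] require input matrices of full row rank, in which case $Z$ is empty. The methods of [4], [5] search parametrized families of contracts, so their failure does not rule out other contracts. Two recent results are exact for *given* objects: [6] characterizes invariance of a product set, and [7] characterizes correctness of a decomposition into contracts. Neither decides whether contracts and controllers exist. Guarantees that relate outputs to inputs, as in [8], are outside our scope.

Our test combines the Hautus test [9] with block diagonal dominance [10]. It plays for contracts the role that fixed modes [11] play for decentralized stabilization. We borrow signaling through the plant and time-varying feedback from [12], [13], and the unfolding of a network into a tree from distributed computing [14]. For Hautus arguments with bounded operators, see [15].

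The paper makes two contributions.

- *A limit on compositional reasoning.* Every point of $Z$ in the closed right half-plane obstructs all contracts of the above kind, whatever language describes them and whatever information the controllers have.
- *A matching decentralized design.* There is no other obstruction to bounded gain. Controllers that sample only their own state attain it whenever it is attainable, and otherwise attain the optimal growth rate. In each period, their guarantees are finite unions of funnels. A single funnel on the coupling signal does not suffice in general.

Unlike the design in [1], ours is local for nonlinear networks and is not in closed form.

## II. Preliminaries and Problem Formulation

**Notation:** We write $|\cdot|$ for the Euclidean norm and its induced matrix norm. For tuples, signals and families, $\|\cdot\|$ is the supremum of $|\cdot|$ over all indices and arguments. The letter $q$ denotes a complex row vector, and $\operatorname{spr}$ is the spectral radius. For $T=\infty$, the interval $[0,T]$ means $[0,\infty)$.

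### A. Signal Temporal Logic (STL)

STL formulae are built from predicates $\mathcal P(x)\ge0$ by negation, conjunction and the timed until operator. We allow arbitrary nesting and unbounded intervals. The robustness $\rho^\phi(x,0)$ is obtained from predicate values by sign changes, infima and suprema, and positive robustness implies satisfaction [16]. If all predicate functions of $\phi$ are $L_\phi$-Lipschitz, induction on $\phi$ gives
$$\rho^\phi(x,0)\ge\rho^\phi(\bar x,0)-L_\phi\|x-\bar x\|.\tag{1}$$

### B. Interconnected control systems

The network $\Sigma$ consists of subsystems $\Sigma_1,\dots,\Sigma_N$. Subsystem $\Sigma_i$ has state $x_i\in\mathbb R^{n_i}$, input $u_i\in\mathbb R^{m_i}$, in-neighbors $\mathcal N_i\not\ni i$, and dynamics
$$\dot x_i=f_i(x_i)+g_i(x_i)u_i+h_i(w_i)+d_i,\qquad w_i=(x_j)_{j\in\mathcal N_i}.$$
This is the model of [1] with a measurable disturbance $d_i$. The following assumption holds throughout.

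**Assumption II.1.** The maps $f_i,g_i,h_i$ are $C^1$, and $f_i(0)+h_i(0)=0$.

Any equilibrium can be moved to the origin by shifting states and inputs. There is no rank condition, and $g_i=0$ is allowed.

Put $A_i=Df_i(0)$, $B_i=g_i(0)$ and $A_{ij}=\partial h_i/\partial x_j(0)$. Then
$$\dot x_i=A_ix_i+B_iu_i+\sum_{j\in\mathcal N_i}A_{ij}x_j+d_i+r_i.\tag{2}$$
When $|x_i|$, $|u_i|$ and all $|x_j|$ are at most $R$, we have $|r_i|\le\nu(R)$, where $\nu(R)=o(R)$ as $R\to0$. The network is *linear* if all $r_i$ vanish, and then we take $\nu=0$. The *linearized* dynamics are (2) with $d_i=r_i=0$.

A controller is *decentralized* if $u_i(t)$ depends only on $t$ and on $x_i|_{[0,t]}$.

**Problem II.2.** Characterize the networks for which decentralized controllers and local contracts keep the state within $O(\varepsilon)$ of the equilibrium for all time, under disturbances of size $\varepsilon$. For the other networks, determine how the contracts must grow with the horizon.

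## III. Assume-Guarantee Contracts and Compositional Reasoning

### A. Contracts and their gains

**Definition III.1.** A *contract family* of size $R$ on $[0,T]$ consists of nonempty sets $G_i$ of continuous signals $[0,T]\to\mathbb R^{n_i}$ bounded by $R$. Subsystem $\Sigma_i$ assumes $\prod_{j\in\mathcal N_i}G_j$ and guarantees $G_i$. The data $(x_i(0),d_i)$ have *level* $\varepsilon$ if both are bounded by $\varepsilon$.

- The family is *feasible* at level $\varepsilon$ if, for every $i$, all signals $x_j\in G_j$ with $j\in\mathcal N_i$, and all data of level $\varepsilon$, some measurable input bounded by $R$ gives $x_i\in G_i$.
- Decentralized controllers *enforce* the family at level $\varepsilon$ if they produce such inputs and, in addition, every closed-loop trajectory of $\Sigma$ with data of level $\varepsilon$ exists on $[0,T]$ and lies in $\prod_iG_i$.

Let $\gamma(T)$ be the infimum of those $c$ for which a feasible family of size $c\varepsilon$ exists at every sufficiently small level $\varepsilon$. Define $\gamma_{\rm dec}(T)$ in the same way with enforced families. Then $\gamma\le\gamma_{\rm dec}$, and both are nondecreasing in $T$.

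**Remark III.2.** Feasibility lets $u_i$ depend on the entire past and future of $w_i$ and $d_i$. It is implied by weak satisfaction, with inputs bounded by $R$, of any contracts whose assumptions contain the product of the neighbors' guarantees. That containment is the hypothesis of the composition rule in [1].

Feasibility also covers communication. If each guarantee constrains outgoing messages as well as the state, projecting the messages away leaves a feasible family.

### B. The contract spectrum

**Definition III.3.** The network *passes the test* at $z\in\mathbb C$ if there are norms $p_i$ on $\mathbb C^{1\times n_i}$ such that, for every $i$,
$$\sum_{j\in\mathcal N_i}p_j(qA_{ij})<p_i\big(q(zI-A_i)\big)\qquad\text{whenever } q\ne0,\ qB_i=0.\tag{3}$$
The norms may depend on $z$. The *contract spectrum* $Z$ is the set where the test fails, and $\sigma^*=\max_{z\in Z}\operatorname{Re}z$, with $\max\emptyset=-\infty$.

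The set $Z$ is compact. Euclidean norms satisfy (3) for large $|z|$, and norms that work at $z$ also work near $z$. For a single subsystem, (3) is the classical Hautus test.

**Theorem III.4.** Let $z\in Z$, $\sigma=\operatorname{Re}z\ge0$ and $T<\infty$. Every family of size $R$ that is feasible on $[0,T]$ at level $\varepsilon$ satisfies
$$R\ge\Big(\frac\varepsilon2-\nu(R)\Big)\int_0^Te^{\sigma t}\,dt.\tag{4}$$
For linear networks, (4) holds even if the inputs are not required to be bounded by $R$.

*Proof.* Put
$$\Lambda x=\int_0^Te^{-zt}x(t)\,dt,\qquad m=\int_0^Te^{-\sigma t}\,dt,\qquad H_i(q)=\sup_{x\in G_i}\operatorname{Re}(q\Lambda x).$$
Let $qB_i=0$ and $x_i(0)=0$. Multiplying (2) by $e^{-zt}q$ and integrating gives
$$q(zI-A_i)\Lambda x_i=\sum_jqA_{ij}\Lambda x_j+q\Lambda d_i+q\Lambda r_i-e^{-zT}qx_i(T).$$
By feasibility, we may choose the signals $x_j\in G_j$ and the disturbance independently, and still obtain $x_i\in G_i$. Taking real parts and suprema yields
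$$H_i\big(q(zI-A_i)\big)\ge\sum_jH_j(qA_{ij})+\varepsilon\int_0^T|\operatorname{Re}(e^{-zt}q)|\,dt-|q|\big(m\nu(R)+Re^{-\sigma T}\big).$$

Let $p_i(q)$ be the mean of $H_i(\zeta q)$ over the circle $|\zeta|=1$. This function is sublinear and invariant under rotation of $q$, so it is a seminorm. The mean of $|\operatorname{Re}(\zeta q)|^2$ is $|q|^2/2$, so the mean of $|\operatorname{Re}(\zeta q)|$ is at least $|q|/2$. Replacing $q$ by $\zeta q$ above and averaging, we obtain
$$p_i\big(q(zI-A_i)\big)-\sum_jp_j(qA_{ij})\ge|q|\Big(\frac{\varepsilon m}2-m\nu(R)-Re^{-\sigma T}\Big).$$

Since $me^{\sigma T}=\int_0^Te^{\sigma t}dt$, the last bracket is positive if (4) fails. Adding a small multiple of $|\cdot|$ to each $p_i$ then gives norms satisfying (3). This contradicts $z\in Z$. ∎

### C. Explicit forms of the test

The norms can be eliminated in two common cases.

Suppose first that each subsystem acts through one scalar output, so that $A_{ij}=E_{ij}C_j$ with nonzero rows $C_j$. If some $[zI-A_i,\ B_i]$ lacks full row rank, then $z\in Z$. Otherwise, call $z$ a *zero* of $\Sigma_i$ if there is a row $q_i$, necessarily unique, with
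$$q_iB_i=0,\qquad q_i(zI-A_i)=C_i.$$
Set $\Gamma_{ij}(z)=|q_iE_{ij}|$ if $z$ is a zero of $\Sigma_i$ and $j\in\mathcal N_i$. Set $\Gamma_{ij}(z)=0$ in all other cases.

**Proposition III.5.** Suppose that the couplings are scalar and every $[zI-A_i,\ B_i]$ has full row rank. Then $z\notin Z$ if and only if $\operatorname{spr}\Gamma(z)<1$.

*Proof.* If (3) holds, the positive vector $c_i=p_i(C_i)$ satisfies $\Gamma c<c$ componentwise. Hence $\operatorname{spr}\Gamma<1$.

Conversely, choose a positive $c$ with $\Gamma c<c$. On the subspace $\mathcal V_i=\{q(zI-A_i):qB_i=0\}$, define the norm
$$p_i\big(q(zI-A_i)\big)=\sum_j|qE_{ij}|c_j+\beta|q|.$$
If $C_i\in\mathcal V_i$, then $p_i(C_i)\le c_i$ for small $\beta>0$. Extend $p_i$ to a norm on the whole space, with $p_i(C_i)=c_i$ if $C_i\notin\mathcal V_i$. Now $p_j(qA_{ij})\le|qE_{ij}|c_j$, which gives (3). ∎

In particular, suppose that each $(A_i,B_i)$ is stabilizable and no directed cycle consists of subsystems sharing a zero in the closed right half-plane. Then $\Gamma(z)$ is nilpotent there, so $\sigma^*<0$ *for scalar couplings of any strength*.

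For general couplings, write the linearized network as $\dot x=(A^{\rm d}+A^{\rm c})x+Bu$, with $A^{\rm d}=\operatorname{diag}(A_i)$ and $B=\operatorname{diag}(B_i)$.

**Proposition III.6.** If $z\notin Z$, then $[zI-A^{\rm d}-\mu A^{\rm c},\ B]$ has full row rank for all complex $|\mu|\le1$. On a directed ring, the converse holds.

*Proof.* Put $S=zI-A^{\rm d}$. If $q=(q_i)\ne0$ satisfies $qB=0$ and $qS=\mu qA^{\rm c}$, then
$$\sum_jp_j\big(q_j(zI-A_j)\big)\le\sum_i\sum_{j\in\mathcal N_i}p_j(q_iA_{ij}),$$
which contradicts (3).

For the converse, use $\mu=0$ to choose block diagonal matrices $\Phi,\Upsilon$ with $S\Phi-B\Upsilon=I$. Choose a block diagonal $V$ with range $\{x:Sx\in\operatorname{Im}B\}$. The discrete-time system
$$x^+=\Phi A^{\rm c}x+Vv$$
is stabilizable. Indeed, a left eigenvector annihilating $V$ has the form $qS$ with $qB=0$. Its eigenvalue $\beta$ satisfies $qA^{\rm c}=\beta qS$, so the rank condition forces $|\beta|<1$.

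On a ring, this system splits into independent components, each occupying one block at a time. For $x$ in block $j$, let $|x|_j^2$ be the optimal cost $\sum_k(|x^k|^2+|v^k|^2)$ from $x$. These are norms, and one optimal step contracts them by a factor $\vartheta<1$. Thus, if $\mathcal N_i=\{j\}$, each $x$ has a successor $x'$ with
$$|x'|_i\le\vartheta|x|_j,\qquad (zI-A_i)x'-A_{ij}x\in\operatorname{Im}B_i.$$
The dual norms satisfy (3), whose right side is positive by the case $\mu=0$. ∎

## IV. Decentralized Controller Design

We now prove the converse of Theorem III.4 for every graph and all couplings. We use three standard facts.

- **(F1)** A continuous surjection between compact metric spaces has a Borel right inverse [17, Ch. I].
- **(F2)** Suppose that a vector space of bounded functions is closed under bounded pointwise limits and contains a unital algebra $\mathcal F$ of real functions. Then it contains all bounded $\sigma(\mathcal F)$-measurable functions [18, Ch. I].
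- **(F3)** Every boundary point of the spectrum of a bounded operator on a complex Banach space is an approximate eigenvalue.

**Lemma IV.1.** Let $z\notin Z$. There are norms $|\cdot|_i$ on $\mathbb C^{n_i}$, constants $C$ and $\vartheta<1$, and Borel maps $\Psi_i:\mathbb C^{n_i}\to\mathbb C^{n_i}$ such that
$$(zI-A_i)\Psi_i(v)-v\in\operatorname{Im}B_i,\qquad|\Psi_i(v)|_i\le C|v|,$$
$$\Big|\Psi_i\Big(\sum_jA_{ij}x_j\Big)\Big|_i\le\vartheta\max_j|x_j|_j.$$

*Proof.* Let $|\cdot|_i$ be dual to the norm $p_i$ in (3). By (3), the map $q\mapsto q(zI-A_i)$ is injective on $\{qB_i=0\}$. Hence
$$Q_i=\{q:qB_i=0,\ p_i(q(zI-A_i))\le1\}$$
is compact, and $\sum_jp_j(qA_{ij})\le\vartheta$ on every $Q_i$ for some $\vartheta<1$. The seminorm $s_i(v)=\max_{q\in Q_i}|qv|$ therefore obeys both bounds required of $|\Psi_i(v)|_i$.

The functional $q(zI-A_i)\mapsto qv$, defined for $qB_i=0$, has norm $s_i(v)$. By Hahn–Banach, it is represented by a vector $x$ with $|x|_i\le s_i(v)$ and $(zI-A_i)x-v\in\operatorname{Im}B_i$. The pairs $(v,x)$ with these properties and $|v|=1$ form a compact set that projects onto the unit sphere. Apply (F1) and extend by positive homogeneity. ∎

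### A. Steering with locally available information

A contract must hold when the neighbors move independently of the subsystem, and the same applies to their neighbors. This leads to a tree.

Let $\mathcal T_i$ be the set of sequences $\pi=(i_0,\dots,i_k)$ with $i_0=i$ and $i_{l+1}\in\mathcal N_{i_l}$. Write $[\pi]=i_k$. The *unfolded network* places a linearized copy of $\Sigma_{[\pi]}$ at each node $\pi$, driven by its children $(\pi,j)$. It is a linear system $\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf B\mathbf u$ on bounded families indexed by $\mathcal T_i$, with bounded operators $\mathbf A,\mathbf B$.

Let $\Omega_i$ be the set of its initial states $\omega$ with $\|\omega\|\le1$. It is compact and metrizable in the product topology. Let $\omega^\pi\in\Omega_{[\pi]}$ be the restriction of $\omega$ to the subtree at $\pi$, and abbreviate $\omega^{(i,j)}$ to $\omega^j$.

Let $\mathcal X$ be the Banach space of tuples $x=(x_i)$ of bounded Borel maps $x_i:\Omega_i\to\mathbb C^{n_i}$, with the supremum norm. Input tuples are defined likewise. Put
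$$(\mathcal Ax)_i(\omega)=A_ix_i(\omega)+\sum_{j\in\mathcal N_i}A_{ij}x_j(\omega^j),\qquad(\mathcal Bu)_i=B_iu_i,$$
and let $\xi_i(\omega)$ be the root component of $\omega$. If
$$\dot x=\mathcal Ax+\mathcal Bu,\qquad x(0)=\xi,\tag{5}$$
then $\mathbf x_\pi(t)=x_{[\pi]}(t)(\omega^\pi)$ solves the unfolded network from $\omega$, with inputs $u_{[\pi]}(t)(\omega^\pi)$.

A node does not know its subtree, but it can estimate derivatives of its own state. Under a constant input $v$, the derivative of order $k+1$ of (5) at time zero is
$$\mathcal A^k(\mathcal A\xi+\mathcal Bv).\tag{6}$$
We call (6) a *probe*.

Let $\mathcal F_i^0$ be the real unital algebra generated by the coordinates of $\xi_i$. Let $\mathcal F_i^{s+1}$ be generated by $\mathcal F_i^s$ and the coordinates of the $i$-th components of all probes in which each $v_j$ has coordinates in $\mathcal F_j^s$. Set $\mathcal F_i=\bigcup_s\mathcal F_i^s$. Each $\mathcal F_i$ consists of continuous functions and, by induction, has a countable spanning set. Let $\mathcal U_0$ be the space of input tuples whose $i$-th component has coordinates in $\mathcal F_i$.

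The next proposition is the central step. In its proof, a node replaces its unknown subtree by a representative that agrees with all its probes. This choice is discontinuous and uses infinitely many probes, and a duality argument then removes both defects.

**Proposition IV.2.** If $\sigma^*<0$, there are $\tau>0$ and a finite sum $u(t)=\sum_l\alpha_l(t)v^l$, with $v^l\in\mathcal U_0$ and real continuous $\alpha_l$, such that the solution of (5) satisfies $\|x(\tau)\|\le1/4$.

*Proof. Step 1: measurable inputs.* Let $\mathcal M\subset\mathcal X$ be the closed subspace of tuples whose $i$-th component is $\sigma(\mathcal F_i)$-measurable. Let $\mathcal U$ be the corresponding space of bounded complex input tuples.

Taking $v=0$ in (6), and taking differences of probes, shows that $\mathcal A^k\xi$ and $\mathcal A^k\mathcal Bv$ lie in $\mathcal M$ for $v\in\mathcal U_0$. The operators $\mathcal A,\mathcal B$ preserve bounded pointwise convergence. Applying (F2) to one input coordinate at a time gives
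$$\mathcal A^k\xi\in\mathcal M,\qquad\mathcal A^k\mathcal B\,\mathcal U\subset\mathcal M\qquad(k\ge0).\tag{7}$$

*Step 2: representative subtrees.* Let $\chi_i:\Omega_i\to\mathbb R^{\mathbb N}$ list a spanning set of $\mathcal F_i$. By (F1), it has a Borel right inverse on its compact image. Let $\theta_i:\Omega_i\to\Omega_i$ be $\chi_i$ followed by this inverse. Then $\theta_i$ is $\sigma(\mathcal F_i)$-measurable and $\chi_i\circ\theta_i=\chi_i$.

Every $\sigma(\mathcal F_i)$-measurable function factors through $\chi_i$. Hence $(\Pi x)_i=x_i\circ\theta_i$ defines a projection of $\mathcal X$ onto $\mathcal M$. On $\mathcal M$, set $\tilde{\mathcal A}=\Pi\mathcal A=\mathcal D+\mathcal K$, where
$$(\mathcal Dx)_i=A_ix_i,\qquad(\mathcal Kx)_i(\omega)=\sum_jA_{ij}x_j\big(\theta_i(\omega)^j\big).$$
By (7) and induction on $k$,
$$\tilde{\mathcal A}^k\xi=\mathcal A^k\xi,\qquad\tilde{\mathcal A}^k\mathcal Bv=\mathcal A^k\mathcal Bv\qquad(v\in\mathcal U).\tag{8}$$

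*Step 3: a spectral estimate.* Fix $\operatorname{Re}z\ge0$ and $b\in\mathcal M$. With the maps of Lemma IV.1, define
$$x^0_i=\Psi_i\circ b_i,\qquad x^{s+1}_i=\Psi_i\circ(\mathcal Kx^s)_i.$$
These tuples lie in $\mathcal M$ and decay geometrically. Their sum $x$ satisfies $\|x\|\le C_z\|b\|$, with $C_z$ independent of $b$. The $i$-th component of $(z-\tilde{\mathcal A})x-b$ takes values in $\operatorname{Im}B_i$. Applying pseudoinverses of the $B_i$, we get
$$(z-\tilde{\mathcal A})x-b\in\mathcal B\,\mathcal U.\tag{9}$$

Let $\mathcal E\subset\mathcal M^*$ be the annihilator of all spaces $\tilde{\mathcal A}^k\mathcal B\,\mathcal U$. It is closed and invariant under $\tilde{\mathcal A}^*$. Let $J$ be the restriction of $\tilde{\mathcal A}^*$ to $\mathcal E$. By (9),
$$\|\ell\|\le C_z\|(z-J)\ell\|\qquad(\ell\in\mathcal E,\ \operatorname{Re}z\ge0).$$
If $\mathcal E\ne\{0\}$, a rightmost point of the spectrum of $J$ is an approximate eigenvalue by (F3). It must therefore have negative real part. In either case we can fix $\tau>0$ with $\|e^{\tau J}\|\le1/8$.

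*Step 4: finitely many probes.* In the space of real continuous tuples, let $W$ be the span of
$$\int_0^\tau e^{(\tau-t)\mathcal A}\mathcal Bv\,\alpha(t)\,dt,\qquad v\in\mathcal U_0,\ \alpha\in C[0,\tau].$$
Let $\ell$ be a functional of norm at most one that annihilates $W$. Then $\ell(e^{t\mathcal A}\mathcal Bv)=0$ on $[0,\tau]$, so $\ell(\mathcal A^k\mathcal Bv)=0$ for all $k$ and all $v\in\mathcal U_0$.

By the Riesz theorem, $\ell$ is integration against vector measures whose total variations sum to at most one. Integration extends $\ell$ to $\mathcal X$, still with norm at most one. Dominated convergence and (F2) give $\ell(\mathcal A^k\mathcal Bv)=0$ for all $v\in\mathcal U$. By (8), the restriction $\ell|_{\mathcal M}$ lies in $\mathcal E$, and
$$|\ell(e^{\tau\mathcal A}\xi)|=|\ell(e^{\tau\tilde{\mathcal A}}\xi)|\le\|e^{\tau J}\|\le1/8.$$
By Hahn–Banach, the distance from $e^{\tau\mathcal A}\xi$ to $W$ is at most $1/8$. This proves the claim. ∎

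### B. Local controller design

**Proposition IV.3.** Let $\sigma^*<0$. There are decentralized controllers $\kappa_i$ on $[0,\tau]$, each using finitely many samples of its own state, and constants $M,L_0$ with
$$|\kappa_i(t,x)|\le M,\qquad|\kappa_i(t,x)-\kappa_i(t,x')|\le L_0\sup_{s\le t}|x(s)-x'(s)|.$$
There are also nonempty, uniformly bounded, equi-Lipschitz sets $Y_i$ of signals on $[0,\tau]$ with the following properties for the linearized closed loop.

- **(Y1)** The response of subsystem $i$ to any $|y_i(0)|\le1$ and any neighbor signals $y_j\in Y_j$ lies in $Y_i$.
- **(Y2)** Every trajectory of the interconnection with $\|y(0)\|\le1$ lies in $\prod_iY_i$.
- **(Y3)** Every $y\in Y_i$ has $|y(\tau)|\le1/2$.

*Proof.* The coordinates of the $v^l$ in Proposition IV.2 are polynomials in $\xi$ and finitely many probes. Enlarge this list to a finite ordered list in which the input of each probe is a polynomial in $\xi$ and earlier probes. Clip the arguments of all these polynomials to a cube containing their true ranges. The resulting maps are bounded and globally Lipschitz, and their values at the true arguments are unchanged.

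Fix a step $\Delta>0$. Each node records its initial state, and then all nodes process the list in order. For a probe (6), they use a slot of length $(k+1)\Delta$:

1. Each node applies the constant input obtained by inserting its earlier estimates into its component of $v$.
2. It estimates its component of the probe by the forward difference of order $k+1$ of its own state, divided by $\Delta^{k+1}$.

After the last slot, each node applies $\sum_l\alpha_l(t)v^l$, evaluated at its estimates. These controllers satisfy the stated bounds, with $M$ independent of $\Delta$.

Run them on the unfolded network from $\omega\in\Omega_i$. All estimates below are uniform in $\omega$ and in the node. Probing lasts $O(\Delta)$ and uses bounded inputs, so $\|\mathbf x(t)-\omega\|=O(\Delta)$ during probing.

In a slot with constant input $\mathbf b$, the derivative of order $k+1$ is $\mathbf A^k(\mathbf A\mathbf x(t)+\mathbf B\mathbf b)$. The difference quotient is a weighted average of this derivative over the slot. By induction along the list, the input and the estimate at each node $\pi$ are within $O(\Delta)$ of their ideal values at $\omega^\pi$.

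The applied input thus differs from that of Proposition IV.2 by $O(1)$ for a time $O(\Delta)$, and by $O(\Delta)$ afterwards. Hence $\|\mathbf x(\tau)\|\le1/4+O(\Delta)$. Fix $\Delta$ so small that probing ends before $\tau$ and this bound is at most $1/2$.

Let $Y_i$ be the set of root trajectories as $\omega$ ranges over $\Omega_i$. States and derivatives are uniformly bounded, and (Y3) holds. For (Y1), attach trees that generate the $y_j$ to a root with initial state $y_i(0)$. For (Y2), copy $y_{[\pi]}$ to every node $\pi$. ∎

We now turn the sets $Y_i$ into finitely described contracts. Put
$$L=1+\max_i\Big(|A_i|+L_0|B_i|+\sum_j|A_{ij}|\Big),\qquad\lambda=4L,\qquad\delta=\tfrac12e^{-\lambda\tau}.$$
By Arzelà–Ascoli, $Y_i$ contains a finite $\delta/4$-net $\hat Y_i$. For a scale $a>0$, use the periodic controller
$$u_i(k\tau+t)=a\,\kappa_i\big(t,\ x_i(k\tau+\cdot)/a\big),\qquad0\le t<\tau.\tag{10}$$
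Let $G_i^a$ be the set of continuous signals such that, for every $k\ge0$, some $\hat y\in\hat Y_i$ satisfies
$$|x_i(k\tau+t)-a\hat y(t)|\le a\delta e^{\lambda t}\qquad(0\le t\le\tau).\tag{11}$$
In each period, the state thus stays in one of finitely many funnels. We say that $x_i\in G_i^a$ *on* $[0,\bar t]$ if this condition holds up to time $\bar t$. Fix $c_0\ge1$, independent of $a$, such that the inputs (10) and all these funnels are bounded by $c_0a$.

**Proposition IV.4.** Let $\sigma^*<0$, and apply (10) to (2). Suppose that $|x_i(0)|\le a$ and $|d_i+r_i|\le a\delta$ on $[0,\bar t]$. If $x_j\in G_j^a$ on $[0,\bar t]$ for all $j\in\mathcal N_i$, then $x_i\in G_i^a$ on $[0,\bar t]$, even with $3\delta/4$ in place of $\delta$ in (11).

For a trajectory of the interconnection whose initial states and perturbations all satisfy these bounds, the same conclusion holds with no assumption on the neighbors.

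*Proof.* Rescale to $a=1$ and consider the first period, up to time $\bar t$. Let $y_j\in\hat Y_j$ be the centers of the neighbors' funnels. Let $y_i$ be the linearized response to them from $x_i(0)$, which lies in $Y_i$ by (Y1).

As long as $|x_i(s)-y_i(s)|\le\delta e^{\lambda s}$ for $s\le t$, we have
$$|x_i(t)-y_i(t)|\le\int_0^t(L\delta e^{\lambda s}+\delta)\,ds\le\tfrac12\delta e^{\lambda t}.\tag{12}$$
By continuity, (12) holds throughout. Replacing $y_i$ by a nearest element of $\hat Y_i$ costs at most $\delta/4$.

By (Y3), every funnel ends in the ball of radius $1/2+\delta e^{\lambda\tau}=1$. The argument therefore repeats in the next period.

For the interconnection, let $y$ be the linearized closed-loop trajectory from $x(0)$. It lies in $\prod_iY_i$ by (Y2), and (12) applies to all $i$ simultaneously. ∎

### C. Global task satisfaction

Following [1], we call the contracts *uniformly strongly satisfied* if the following holds along each closed-loop trajectory of $\Sigma_i$ with data of level $\varepsilon$ and uniformly continuous state. There is $\delta_i>0$ such that, for every $t$, the assumption on $[0,t]$ implies the guarantee on $[0,t+\delta_i]$.

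**Theorem IV.5.** Let Assumption II.1 hold.

1. If $\sigma^*<0$, there is $c>0$ such that, at every sufficiently small level $\varepsilon$, the decentralized controllers (10), suitably scaled, enforce a family (11) of size $c\varepsilon$ on $[0,\infty)$. The contracts are uniformly strongly satisfied.
2. If $\sigma^*\ge0$, then for every $\sigma>\sigma^*$ there is $c_\sigma$ such that
$$\frac12\int_0^Te^{\sigma^*t}\,dt\le\gamma(T)\le\gamma_{\rm dec}(T)\le c_\sigma e^{\sigma T}\qquad(0<T<\infty).$$

For linear networks, the constructions work for every $\varepsilon>0$. In all cases,
$$\gamma(\infty)<\infty\iff\gamma_{\rm dec}(\infty)<\infty\iff\sigma^*<0,$$
$$\lim_{T\to\infty}\frac{\ln\gamma(T)}T=\lim_{T\to\infty}\frac{\ln\gamma_{\rm dec}(T)}T=\max(\sigma^*,0).$$

*Proof.* For part 1, take $a=2\varepsilon/\delta$, with $\varepsilon$ so small that $\nu(2c_0a)\le\varepsilon$. While the states involved are bounded by $2c_0a$, we have $|d_i+r_i|\le a\delta$. Proposition IV.4 then bounds them by $c_0a$, so they never reach $2c_0a$. The solutions therefore exist for all time and satisfy the guarantees, both locally and in the interconnection. In particular, the guarantees are nonempty. Take $c=2c_0/\delta$.

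For uniform strong satisfaction, choose $\delta_i<\tau$ so that $x_i$ and all centers $a\hat y$ vary by at most $a\delta/8$ over intervals of length $\delta_i$. Suppose that the assumption holds on $[0,t]$. Proposition IV.4 leaves a margin of at least $a\delta/4$ at time $t$. So $x_i$ stays in its current funnel until $t+\delta_i$ or the end of the period, whichever comes first.

If a new period begins at $k\tau\in(t,t+\delta_i]$, then $|x_i(k\tau)|\le a$. By (Y1), some center starts within $a\delta/4$ of $x_i(k\tau)$. Its funnel contains $x_i$ until $t+\delta_i$.

For part 2, the lower bound follows from (4) with $R=c\varepsilon$ and $\varepsilon\to0$. For the upper bound, note that $e^{-\sigma t}x_i$ and $e^{-\sigma t}u_i$ obey (2) with $A_i-\sigma I$ in place of $A_i$, and with perturbation $e^{-\sigma t}(d_i+r_i)$. The contract spectrum of these matrices is $Z-\sigma$, which lies in the open left half-plane. Repeat the first paragraph in these variables on $[0,T]$, now requiring $\nu(2c_0ae^{\sigma T})\le\varepsilon$. The resulting size is $2c_0\varepsilon e^{\sigma T}/\delta$, and $c_0,\delta$ do not depend on $T$.

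If $\nu=0$, no smallness of $\varepsilon$ was used. The final statements follow from parts 1 and 2 and from $\gamma\ge1$. ∎

By Remark III.2, neither communication nor knowledge of the future can make the gain bounded or reduce its growth rate. The same holds for contracts more elaborate than (11) and its exponential rescalings.

**Corollary IV.6.** Let $\sigma^*<0$, and let $(\bar x,\bar u)$ be a disturbance-free trajectory of $\Sigma$ with $\bar u$ bounded. Suppose that $\Sigma$ is linear or that $(\bar x(t),\bar u(t))\to0$. Then there is $c>0$ with the following property.

For all sufficiently small $\varepsilon$, decentralized controllers enforce contracts whose guarantees lie within $c\varepsilon$ of $\bar x$ on $[0,\infty)$, under initial errors and disturbances bounded by $\varepsilon$. For every STL formula $\phi$ with $L_\phi$-Lipschitz predicates, all $x\in\prod_iG_i$ satisfy
$$\rho^\phi(x,0)\ge\rho^\phi(\bar x,0)-L_\phi c\varepsilon.$$
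For linear networks, $\varepsilon$ is arbitrary and $c$ is independent of $\bar x$.

*Proof.* The deviations from $(\bar x,\bar u)$ obey (2) with a time-dependent remainder. For a linear network this remainder vanishes, and Theorem IV.5 applies.

Otherwise, the mean value theorem gives $T_0$ and $R_0>0$ such that $|r_i|\le\delta R/(4c_0)$ whenever $t\ge T_0$ and all deviations are at most $R\le R_0$. Let $L_1\ge1$ be a Lipschitz constant, in the states, for the dynamics with input $\bar u$ near $\bar x|_{[0,T_0]}$.

On $[0,T_0]$, apply $\bar u_i$ and guarantee $|x_i-\bar x_i|\le4\varepsilon e^{5L_1t}$. For small $\varepsilon$, as long as these bounds hold,
$$|x_i(t)-\bar x_i(t)|\le\varepsilon+\int_0^t(4L_1\varepsilon e^{5L_1s}+\varepsilon)\,ds\le2\varepsilon e^{5L_1t}.$$
They therefore hold throughout, both locally and in the interconnection.

From $T_0$ on, apply (10) and (11) to the deviations, with $a=\varepsilon\max(4e^{5L_1T_0},2/\delta)$. While the deviations are at most $2c_0a\le R_0$, we have $|d_i+r_i|\le a\delta$. Conclude as in Theorem IV.5, and apply (1). ∎

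The hypothesis $\sigma^*<0$ cannot be dropped. By Theorem III.4, in a linear network with $\sigma^*\ge0$, contracts that imply the task $\bigwedge_iG_{[0,T]}(|x_i|\le R)$ tolerate a disturbance level of at most $2R/\int_0^Te^{\sigma^*t}dt$.

## V. Case Study

Consider two nonminimum-phase subsystems, with $\{i,j\}=\{1,2\}$ and $z_i>0$:
$$\dot y_i=u_i+d_i',\qquad\dot\eta_i=z_i\eta_i-y_i+k_iy_j+d_i''.$$
Each is controllable, acts through the scalar $y_i$, and has the single zero $z_i$, at which $\Gamma_{ij}=|k_i|$. By Proposition III.5,
$$Z=\begin{cases}\{z_1\}&\text{if }z_1=z_2\text{ and }|k_1k_2|\ge1,\\ \emptyset&\text{otherwise.}\end{cases}$$

### A. A shared zero

Let $z_1=z_2$, $|k_1k_2|\ge1$ and $k_1k_2\ne1$. The classical Hautus test shows that the network is controllable, so centralized feedback keeps it within $O(\varepsilon)$ of the origin. Nevertheless,
$$\gamma(T)\ge\frac{e^{z_1T}-1}{2z_1}.$$
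Here the exponential loss comes entirely from reasoning with contracts.

### B. Distinct zeros

If $z_1\ne z_2$, Theorem IV.5 gives decentralized controllers with bounded gain for all $k_1,k_2$. In contrast, one funnel per coupling signal requires $|k_1k_2|<1$, even if the funnels vary in time.

To see this, suppose that causal controllers keep each $\eta_i$ bounded and each $y_i$ in a bounded tube with continuous edges and width $W_i(t)$. Suppose also that each subsystem assumes only that the other's output is continuous and lies in its tube. Boundedness of $\eta_i$ forces
$$\eta_i(t)=\int_t^\infty e^{-z_i(s-t)}(y_i-k_iy_j-d_i'')\,ds.$$

Compare two runs that agree up to time $t$. After $t$, let $y_j$ approach opposite edges of its tube, and take $d_i''=\pm\varepsilon$ with matching signs. Subtracting the two identities and passing to the limit gives
$$\int_t^\infty e^{-z_i(s-t)}\big(W_i-|k_i|W_j-2\varepsilon\big)\,ds\ge0.$$

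Average this over $t\in[0,T]$. For large $T$, the mean widths satisfy
$$\bar W_1\ge|k_1|\bar W_2+\varepsilon,\qquad\bar W_2\ge|k_2|\bar W_1+\varepsilon.$$
Hence $|k_1k_2|<1$. The choice among several funnels in (11) removes this restriction altogether.

## VI. Conclusions

For contracts that constrain each subsystem's own trajectory, the contract spectrum decides whether compositional synthesis near an equilibrium is possible with bounded gain. When it is not, the spectrum gives the exact exponential rate of the loss. Both conclusions are the same for decentralized controllers and for controllers with unlimited information. The results are global for linear networks and hold under small disturbances for nonlinear ones.

The nominal trajectory of an STL task is assumed to be given. The proof supplies no bounds on the period, the number of probes and funnels, or the gain, and these may be large. Finding efficient designs remains open.
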